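\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\rank}{\operatorname{rank}}
\begin{document}

\title{Parallel Query in the Suffix Tree\\ in One Round of Memory Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a text of length $n$ over a polynomial integer alphabet, we study indexes which answer a query of length $m$ in one round of memory probes: no address may depend on the content of a cell. The querier holds a random seed drawn independently of the text. We present three results. First, $O(n)$ words suffice to find the suffix tree node of the query, its number of occurrences and its leftmost occurrence, without error, in one round of $O(m)$ probes. For alphabets of size $n^{\Theta(1)}$ this many probes are necessary even with polynomial space and unlimited rounds. Second, if each query may err with probability $O(n^{-2})$, then $O(m^{\varepsilon})$ probes suffice, for any fixed $\varepsilon>0$. Finally we prove a space-work lower bound for matching statistics, which suffix links compute in $O(m)$ sequential probes. For alphabet size $n$ and $m\le n^{1/3}$, an error-free one-round index of $s$ words, $n\le s\le n^2$, needs $\Omega(m\cdot\min\{m,\sqrt{\lg n/\lambda}\})$ probes, where $\lambda=\lg(s/n)+\lg\lg n$. In linear space the complexity is $\Theta(m^2)$ for $m\le\sqrt{\lg n/\lg\lg n}$.
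\keywords{parallel pattern matching, suffix tree, non-adaptive data structure, cell-probe lower bound}
\end{abstract}

\section{Introduction}

A text index stores a text of length $n$ so that a query string of length $m$ can be found without scanning the text. The suffix tree \cite{Weiner} does this in $O(n)$ space and $O(m)$ time. Its query follows a chain of pointers, and every memory access has to wait for the previous one. A parallel query tries to shorten this chain. The best one can hope for is that the chain disappears: all addresses are computed from the query, and all cells are read at once. We call this a \emph{one-round} query. It costs a single round trip when the index is on a disk or on another machine. A hash table of all substrings supports one-round queries, but it can have $\Theta(n^2)$ entries. We ask which suffix tree queries can be answered in one round with linear space and linear work.

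Jekovec and Brodnik \cite{JB} began the study of parallel suffix tree queries on a CREW PRAM with $p\ll n$ processors. They obtained $O(m+p)$ work in $O(n^2)$ space and $O(m\lg p)$ work in $O(n\lg p)$ space. They also showed that their linear-space method, which follows suffix links, is sequential in the worst case, and they asked for the space-work lower bound. Fischer, K\"oppl and Kurpicz \cite{FKK} reached linear space and $O(m/p+\lg p+\lg\lg p\cdot\lg\lg n)$ time by merging suffix array intervals. Christiansen and Farach-Colton \cite{CFC} reached linear space, $O(m)$ work and $O(\lg m)$ time. They find a candidate node by fingerprints, and then compare the query with the text at a position stored in that node. The encrypted suffix tree of Chase and Shen \cite{CS} similarly looks up all prefixes of the query and then checks the text, in a protocol of three rounds. In all these linear-space indexes, some addresses are known only after other cells have been read. One-round, or non-adaptive, queries are well understood for dictionaries. With a shared random seed two probes suffice \cite{PR}, and Larsen et al.\ \cite{LPPPYZ} determined the cost without a seed.

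In this paper we remove the remaining dependency from the suffix tree search. We then show that it cannot be removed, at linear cost, from the query which uses suffix links. Throughout, the alphabet has size $\sigma\le n^{O(1)}$, space is counted in words of $\Theta(\lg n)$ bits, and the querier holds a random seed drawn independently of the text. A \emph{search} decides whether the query occurs and, if so, returns its suffix tree node, suffix array interval, number of occurrences and leftmost occurrence. For any fixed $0<\varepsilon<1$, our contributions are:
\begin{enumerate}
\item An error-free search in $O(n)$ space and one round of $O(m/\log_\sigma n+m^{\varepsilon})\subseteq O(m)$ probes. The first term is necessary for every error-free index of polynomial size. The query takes $O(m)$ work and $O(m/p+\lg m)$ time on a CREW PRAM, which matches \cite{CFC} (Theorem~\ref{thm:main}).
\item A one-round search with error probability $O(n^{-2})$ per query, which makes $O(m^{\varepsilon})$ probes in $O(n)$ space, or $O(1+\lg m)$ probes in $O(n\lg n)$ space (Theorem~\ref{thm:mc}).
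\item A space-work lower bound for error-free one-round matching statistics, for $\sigma=n$ and $m\le n^{1/3}$. If $m$ grows with $n$, then $O(m)$ probes require $n^{1+\Omega(1)}$ space. In linear space, $\Theta(m^2)$ probes are necessary and sufficient for $m\le\sqrt{\lg n/\lg\lg n}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The upper bounds start from the halving pairs of \cite{JB}, a form of the doubling of Karp, Miller and Rosenberg \cite{KMR}. They also use the handles of weak prefix search \cite{BBPV} and, as affix trees do \cite{Maass}, both directions of the text. The new step is a test which certifies an occurrence from two independently fetched records, one for each of its ends. The lower bound uses cell sampling \cite{PTW} and the spread lemma \cite{ALWZ,FKNP}. Sunflower arguments were applied to non-adaptive dynamic data structures in \cite{RR}. The lower bound of \cite{LPPPYZ} does not apply here, because a seed circumvents it.

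We know of no earlier text index with linear space, $O(m)$ probes and one round, and of no earlier superlinear lower bound for one-round matching statistics with a seed.

\section{Notation and Preliminaries}

The text $T$ has length $n$, which we assume to be sufficiently large. The query $Q$ has length $1\le m\le n$. Both are over the alphabet $\{0,\ldots,\sigma-1\}$ with $2\le\sigma\le n^{O(1)}$. Positions start at $1$. We write $X[i,j]$ for the substring of $X$ from position $i$ to position $j$, and $X[i,\cdot]$ for the suffix starting at $i$. We put $\alpha=\max\{1,\lfloor\log_\sigma n\rfloor\}$. Thus $\alpha=\Theta(\log_\sigma n)$, and $\alpha$ characters fit into $O(1)$ words.

\subsection{Forward and backward suffix tree}

The \emph{forward tree} is the suffix tree of $T$. It is the path compressed trie of all suffixes, in which we keep the root, the branching nodes and the nodes where a suffix ends. It has at most $2n$ nodes. Let a node have string depth $b$ and let its parent have string depth $a$. The node \emph{corresponds} to the prefixes of its path label with lengths in $(a,b]$. These strings all have the same starting positions in $T$, and every nonempty substring of $T$ corresponds to exactly one node.

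Let $\rank(x)$ be the lexicographic rank of $T[x,\cdot]$ among the suffixes. For a substring $X$, the set
\[ I(X)=\{\rank(x): \text{an occurrence of $X$ starts at } x\} \]
is an interval, the \emph{suffix array interval} of $X$. It depends only on the node of $X$, and its size is the number of occurrences.

The \emph{backward tree} is the suffix tree of the reversed text, whose strings we write in their original direction. A node corresponds to those suffixes of some string whose lengths lie in a range $(a,b]$. They all have the same ending positions in $T$. Let $\rank'(y)$ be the rank of the reversed $T[1,y]$ among the reversed prefixes. Then $I'(X)=\{\rank'(y): \text{an occurrence of $X$ ends at } y\}$ is an interval which depends only on the backward node of $X$. Both trees can be built in $O(n)$ time \cite{Farach}.

\subsection{One-round index}

We use the cell-probe model. The index occupies $s$ cells of $w=\Theta(\lg n)$ bits, and the query has no other access to the text. Reading one cell is a \emph{probe}.

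\begin{definition}
A \emph{one-round index} has a distribution of seeds which does not depend on the text. A seed determines a set $\Gamma(Q)$ of cells for each query $Q$, and a decoder which maps $Q$ and the contents of $\Gamma(Q)$ to an answer. A seed \emph{serves} $T$ if the cells can be filled so that all queries are answered correctly. The index is \emph{error-free} if every text is served with probability at least $1/2$.
\end{definition}

So in an error-free index, chance affects only whether the construction succeeds. An \emph{adaptive} index is defined in the same way, except that each address may depend on the cells read before.

The seed cannot be dispensed with. For $m=1$ and $\sigma=n^2$ a search is a membership query in a set of $n$ keys, and without a seed this needs $\Omega(\lg n)$ non-adaptive probes in linear space \cite[Theorem~2 and Section~4]{LPPPYZ}. With a seed, the standard argument for equality gives the following bound.

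\begin{lemma}\label{lem:trivial}
An error-free index of $n^{O(1)}$ cells which decides whether $Q$ occurs in $T$ makes $\Omega(m/\alpha)$ probes in the worst case, even if it is adaptive.
\end{lemma}
\begin{proof}
Let $X$ range over the strings of length $m$ whose last character is not $0$, and put $T_X=X0^{n-m}$. Then $X$ occurs in $T_Y$ only if $X=Y$. There are at least $\sigma^m/2$ such texts, so some seed serves at least $\sigma^m/4$ of them. For each served $T_X$, list the addresses and contents read by the query $X$. If $X\ne Y$ had the same list, the query $X$ would be accepted on $T_Y$. Hence $t$ probes must satisfy $(s2^w+1)^t\ge\sigma^m/4$, and clearly $t\ge1$. \qed
\end{proof}

\subsection{Hash dictionary}

Fix a prime $\rho\ge\max\{\sigma,n^4\}$ with $\rho=n^{O(1)}$, and a random $z$ modulo $\rho$. The \emph{fingerprint} \cite{KR} of $X$ is $\varphi(X)=\sum_i X[i]z^{|X|-i}\bmod\rho$. Two different strings of the same length $L$ have equal fingerprints with probability at most $L/\rho$. Moreover,
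\begin{equation}\label{eq:fp}
\varphi(X[i,j])\equiv\varphi(X[1,j])-\varphi(X[1,i-1])\,z^{j-i+1}\pmod\rho .
\end{equation}

Cuckoo hashing \cite{PR} stores each of $N$ integer keys in one of two slots, chosen by two hash functions, in tables of $O(N)$ slots. With simple tabulation hashing such a placement exists with probability $1-O(N^{-1/3})$ \cite[Theorem~2]{PT}, and it is then found in linear time. For keys of $O(\lg n)$ bits these functions take $O(1)$ time to evaluate and $O(n^{\delta})$ words to describe, for any fixed $\delta>0$.

\begin{lemma}\label{lem:dict}
Let $n\le N=O(n\lg n)$. Suppose at most $N$ distinct strings of length at most $n$, called keys, each carry a record of $O(1)$ words. With probability $1-o(1)$ over a seed independent of the keys, the records can be stored in $O(N)$ words so that the following holds. A \emph{lookup} of a string reads two slots determined by the string and the seed. Each slot is empty or holds one of the given records. If the string is a key, its record is in one of the two slots.
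\end{lemma}
\begin{proof}
Encode a key $X$ by $(|X|,\varphi(X))$. The codes are distinct except with probability $N^2n/\rho=o(1)$. Pad the set of codes to size $N$, place it by cuckoo hashing, and put each record into the slot of its code. \qed
\end{proof}

The keys themselves are not stored, so a lookup may also return unrelated records. The seed consists of $z$ and the two hash functions. Our time bounds use tabulation. If only probes are counted, $O(\lg n)$-wise independent functions suffice \cite{PR}, and the seed has $O(\lg n)$ words.

\section{One-round query in the Suffix Tree}\label{sec:main}

There are two obstacles. The node of a string must be fetched without knowing the depth at which its incoming edge begins. Then the characters skipped by path compression must be checked without knowing where they lie in the text. We handle the first during preprocessing and the second during the query.

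\subsection{Preprocessing}

A node whose edge begins at depth $a$ will be stored under keys with lengths in a small set $K(a)$. For a string of length $L$ we will look up its prefixes with lengths in a small set $R(L)$. The next lemma, a non-adaptive variant of the handles in \cite{BBPV}, makes the two sets meet.

\begin{lemma}\label{lem:lengths}
For every integer $c\ge1$ there are sets of integers $K(a)$, $a\ge0$, and $R(L)$, $L\ge1$, such that:
\begin{enumerate}
\item $K(a)\subseteq(a,\infty)$ and $|K(a)|\le c+1$;
\item $R(L)\subseteq[1,L]$ and $|R(L)|\le1+\lg L+2cL^{1/c}$, and if $c\ge\lg L$ then $|R(L)|\le1+2\lg L$;
\item $K(a)\cap R(L)\neq\emptyset$ whenever $a<L$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le j\le c$ let $G_j$ be the set of positive integers $h$ divisible by $2^{\lfloor j\lfloor\lg h\rfloor/c\rfloor}$. Then $G_0$ contains all positive integers, $G_c$ is the set of powers of two, and $G_c\subseteq G_j$ for all $j$. Let $L_j$ be the largest element of $G_j\cap[1,L]$. Define
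\begin{align*}
K(a)&=\{\min(G_j\cap(a,\infty)) : 0\le j\le c\},\\
R(L)&=(G_c\cap[1,L])\ \cup\ \bigcup_{j<c}\bigl(G_j\cap(L_{j+1},L]\bigr).
\end{align*}
The first claim is immediate.

For the second, put $k=\lfloor\lg L\rfloor$ and $e_j=\lfloor jk/c\rfloor$. Within $[2^k,L]$ the set $G_j$ consists of the multiples of $2^{e_j}$, and $L_{j+1}\ge2^k$. So the $j$-th set of the union has at most $2^{e_{j+1}-e_j}-1\le2L^{1/c}$ elements. If $c\ge\lg L$, each difference $e_{j+1}-e_j$ is $0$ or $1$, and the sizes sum to at most $k$.

For the third, take the largest $j$ for which $G_j$ meets $(a,L]$. It exists since $L\in G_0$. Let $h=\min(G_j\cap(a,\infty))$, so that $h\in K(a)$ and $h\le L$. If $j=c$, then $h\in R(L)$. Otherwise $L_{j+1}\le a<h$ by the choice of $j$, and again $h\in R(L)$. \qed
\end{proof}

Fix a constant integer $c\ge\max\{3,1/\varepsilon\}$. We give every non-root node a record of $O(1)$ words.
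\begin{itemize}
\item A \emph{forward record} holds the name of the node, its range $(a,b]$, its interval $I$, the leftmost starting position $x$ of its strings, $\rank(x)$, and the first $\alpha$ characters of $T[x,\cdot]$ (fewer if the text ends).
\item A \emph{backward record} holds the name of the node, its range $(a,b]$, its interval $I'$, the leftmost ending position $y$ of its strings, and $\rank'(y)$.
\end{itemize}
The \emph{records of a substring} are the records of its forward and backward nodes. The \emph{keys} of a node with range $(a,b]$ are those of its corresponding strings whose lengths lie in
\[ K(a)\ \cup\ \alpha\cdot K(\lfloor a/\alpha\rfloor). \]
We build one dictionary by Lemma~\ref{lem:dict} for each tree, mapping every key to the record of its node. The index consists of these two dictionaries only.

\subsection{Query}

We split the query recursively into \emph{blocks}. The query $Q$ is a block. A block of length at most $\alpha$ is not split. A longer block $X$ has a \emph{halving pair} of blocks $X_1,X_2$. They are the prefix and the suffix of $X$ whose length is the largest number of the form $\alpha2^i$, $i\ge0$, below $|X|$. They may overlap, and together they cover $X$. Every block other than $Q$ has length $\alpha2^i$ for some $i$, and for each $i$ there are at most $2m/(\alpha2^i)$ such blocks.

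Put $\Lambda(Q)=R(m)$, and $\Lambda(X)=\alpha\cdot R(|X|/\alpha)$ for every other block $X$. For each block $X$ and each $h\in\Lambda(X)$, we look up the prefix of $X$ of length $h$ in the forward dictionary and the suffix of $X$ of length $h$ in the backward dictionary. The returned records are the \emph{candidates} of $X$. These are all the probes we make, and their addresses depend only on $Q$ and the seed.

\begin{lemma}\label{lem:cand}
If a block $X$ occurs in $T$, both its records are among its candidates.
\end{lemma}
\begin{proof}
Let $L=|X|$ and let $(a,b]$ be the range of the forward node of $X$, so that $a<L\le b$. If $X=Q$, take $h\in K(a)\cap R(L)$. Otherwise $\lfloor a/\alpha\rfloor<L/\alpha$, and we take $h=\alpha h'$ for some $h'\in K(\lfloor a/\alpha\rfloor)\cap R(L/\alpha)$. In both cases $a<h\le L$ and $h\in\Lambda(X)$. Hence $X[1,h]$ is a key of that node, and it is looked up. The backward case is symmetric. \qed
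\end{proof}

It remains to recognize the right candidates without reading the text. A forward record knows what follows its position $x$, and a backward record knows what precedes its position $y$. Both trees use the leftmost occurrence, so the two records of $X$ describe the two ends of the same occurrence. We therefore test the left half of $X$ at $x$ and the right half at $y$.

\begin{definition}\label{def:test}
Let $X$ have length $L$. If $L>\alpha$, let $X_1$ be a proper prefix and $X_2$ a proper suffix of $X$ with $|X_1|+|X_2|\ge L$. A forward record with position $x$ and a backward record with position $y$ \emph{pass} for $X$ if:
\begin{enumerate}
\item $L$ lies in the ranges of both records, and $y=x+L-1$;
\item in case $L\le\alpha$, the characters in the forward record begin with $X$;
\item in case $L>\alpha$, both $X_1$ and $X_2$ occur in $T$, $\rank(x)\in I(X_1)$ and $\rank'(y)\in I'(X_2)$.
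\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:test}
A pair of records passes for $X$ if and only if $X$ occurs in $T$ and these are its two records.
\end{lemma}
\begin{proof}
Suppose $X$ occurs and take its records. Then $T[x,y]$ is the leftmost occurrence of $X$, which gives conditions 1 and 2. If $L>\alpha$, an occurrence of $X_1$ starts at $x$ and an occurrence of $X_2$ ends at $y$, which gives condition 3.

Conversely, suppose a pair passes. By condition 1, $T[x,y]$ has length $L$. If $L\le\alpha$, it equals $X$ by condition 2. Otherwise it begins with $X_1$ and ends with $X_2$ by condition 3. These two strings cover all $L$ positions, so again $T[x,y]=X$. Since $L$ is in the range of the forward record, its node corresponds to the string of length $L$ starting at $x$, which is $X$. Likewise the backward node corresponds to the string of length $L$ ending at $y$. \qed
\end{proof}

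\begin{algorithm}[htb]
\KwIn{query string $Q$, seed}
\ForEach{block $X$ and $h\in\Lambda(X)$, in parallel}{
  look up $X[1,h]$ in the forward dictionary\;
  look up $X[|X|-h+1,\cdot]$ in the backward dictionary\;
}
\tcp{the index is not read below this line}
\ForEach{block length $L$, in increasing order}{
  \ForEach{block $X$ of length $L$, in parallel}{
    \eIf{a pair of candidates passes for $X$}{keep this pair as the records of $X$\;}{mark $X$ as absent\;}
  }
}
\Return{the forward record of $Q$, or ``absent''}
\caption{One-round search in the suffix tree.}
\label{alg:query}
\end{algorithm}

Algorithm~\ref{alg:query} applies the test from the shortest blocks upwards. We claim it finds the records of every block which occurs and marks every other block as absent. Assume this for all blocks shorter than $X$. Then we know whether $X_1$ and $X_2$ occur, and if so we hold $I(X_1)$ and $I'(X_2)$. So the test for $X$ can be evaluated, and the claim for $X$ follows from Lemmas~\ref{lem:cand} and~\ref{lem:test}. Notice that no fingerprints are compared. A hash collision can add a candidate, but it cannot cause a wrong answer.

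\paragraph{Probe Complexity.}
A lookup costs $O(1)$ probes. By Lemma~\ref{lem:lengths} the number of lookups is
\[ O(m^{1/c})+\sum_{i\ge0}\frac{2m}{\alpha2^i}\cdot O(2^{i/c})=O(m^{\varepsilon}+m/\alpha). \]

\paragraph{Time and Work Complexity.}
Parallel prefix computations give the powers of $z$ and the fingerprints of all prefixes of $Q$ in $O(m)$ work and $O(\lg m)$ time. Within the same bounds we pack the shortest blocks into words and list the lookups, since each $R(L)$ consists of powers of two and $c$ arithmetic progressions. By (\ref{eq:fp}), each lookup then takes $O(1)$ time.

Since $c\ge3$, the number of pairs of candidates belonging to a common block is
\[ O(m^{2/3})+\sum_{i\ge0}\frac{2m}{\alpha2^i}\cdot O(2^{2i/3})=O(m). \]
We assign a processor to each pair. First we discard every candidate equal to an earlier candidate of the same block, using one binary OR tree per candidate. This takes $O(m)$ work and $O(\lg m)$ time for all blocks together. After that, at most one pair passes for each block by Lemma~\ref{lem:test}, so the result is written without conflict. Each of the $O(\lg m)$ block lengths thus takes $O(1)$ time. Scheduling this on $p$ processors gives $O(m/p+\lg m)$ time.

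\paragraph{Space Complexity.}
Each tree has at most $2n$ nodes with at most $2(c+1)$ keys each, so the index has $O(n)$ words. The records are computed by traversing the trees, and the code of each key by (\ref{eq:fp}). Equal codes are detected by radix sorting. The construction therefore takes $O(n)$ time, and it detects when the seed is unsuitable. Together with Lemma~\ref{lem:trivial} we obtain:

\begin{theorem}\label{thm:main}
For $\sigma\le n^{O(1)}$ and every fixed $0<\varepsilon<1$, there is an error-free one-round index of $O(n)$ words which answers a search with $O(m/\log_\sigma n+m^{\varepsilon})$ probes. Its construction takes $O(n)$ time and succeeds with probability $1-o(1)$ over the seed. A search takes $O(m)$ work and $O(m/p+\lg m)$ time on a CREW PRAM in the worst case. Every error-free index of polynomial size needs $\Omega(m/\log_\sigma n)$ probes, in any number of rounds.
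\end{theorem}

The number of probes is thus optimal for all $m$ when $\sigma=n^{\Theta(1)}$, and for every alphabet once $m^{1-\varepsilon}\ge\log_\sigma n$. To list all occurrences, one stores the suffix array as well and reads the returned interval in a second round.

\section{One-round query with Fingerprints}

The blocks below $Q$ serve only to verify $Q$. If a small error probability is acceptable, a fingerprint can do this instead. The fingerprint of an occurrence depends on one value at each of its ends, and these are exactly the places which our two records describe.

We add $\varphi(T[1,x-1])$ to each forward record and $\varphi(T[1,y])$ to each backward record. We fetch only the candidates of the block $Q$. A pair is accepted if it satisfies condition 1 of Definition~\ref{def:test} and
\[ \varphi(T[1,y])-\varphi(T[1,x-1])\,z^m\equiv\varphi(Q)\pmod\rho . \]
If $Q$ occurs, its records are fetched by Lemma~\ref{lem:cand} and accepted by (\ref{eq:fp}). Suppose that no substring of $T$ of length $m$, other than $Q$ itself, has the fingerprint of $Q$. Then every accepted pair has $T[x,y]=Q$, and so consists of the records of $Q$, as in the proof of Lemma~\ref{lem:test}. The supposition fails with probability at most $nm/\rho\le n^{-2}$. Conditioning on a successful construction changes this bound by a factor $1+o(1)$.

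\paragraph{Probe and Space Complexity.}
We make $O(|R(m)|)$ probes and store $O(cn)$ words. Taking $c=\lceil1/\varepsilon\rceil$ or $c=\lceil\lg n\rceil$ in Lemma~\ref{lem:lengths} gives:

\begin{theorem}\label{thm:mc}
For $\sigma\le n^{O(1)}$ and every fixed $\varepsilon>0$, a search can be answered in one round of $O(m^{\varepsilon})$ probes using $O(n)$ words, or in one round of $O(1+\lg m)$ probes using $O(n\lg n)$ words. The construction succeeds with probability $1-o(1)$. Given that it succeeds, each query chosen independently of the seed is answered wrongly with probability $O(n^{-2})$.
\end{theorem}

\section{Matching statistics in one round}

The \emph{matching statistics} of $Q$ give, for each position $i$, the length of the longest prefix of $Q[i,\cdot]$ which occurs in $T$. Walking the suffix tree and following a suffix link after each mismatch computes them \cite{CL}. With children stored in a perfect hash table, this takes $O(n)$ words and $O(m)$ adaptive probes.

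The index of Section~\ref{sec:main} computes them in one round of $O(m^2)$ probes. We look up every substring of $Q$ in both dictionaries. By the proof of Lemma~\ref{lem:cand}, this fetches the records of every substring $X$ of $Q$ which occurs in $T$. We then apply Lemma~\ref{lem:test} to all substrings in order of length, with $X_1=X[1,|X|-1]$ and $X_2=X[2,\cdot]$.

In the rest of this section we prove a lower bound. The hard text is a list of words $xCy$, where $C$ is fixed and the pairs of characters $(x,y)$ form a random set. Informally, a probe helps only if its address depends on both $x$ and $y$ and on nothing outside $xCy$. The querier does not know where $C$ lies in the query, and so needs a separate probe for each interval. The proof makes no assumption on how addresses are chosen or what the cells store. We first reduce to a short window of the query, then show that a probe helps essentially one interval, and finally count.

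\subsection{Reduction to one window}

A \emph{$q$-sample} contains each cell independently with probability $q$. A random set $B$ of cells is \emph{$r$-spread} if $\Pr[E\subseteq B]\le r^{-|E|}$ for every set $E$.

\begin{lemma}[Spread lemma \cite{ALWZ,FKNP}]\label{lem:spread}
There is a constant $C_0\ge4$ with the following property. Let $B$ be an $r$-spread random set of size at most $t$, where $t\ge1$, and let $C_0\lg(t+1)/r\le q\le1$. Then, with probability at least $0.999$, a $q$-sample contains some set in the support of $B$.
\end{lemma}

This is \cite[Theorem~1.2]{MNSZ}, where the probability is $0.9$. The union of three independent $(q/3)$-samples gives the stated form.

We view a query as a sequence $Q_1,\ldots,Q_W$ of windows, each an element of a finite set $U$. Every probe may depend on every window. Nevertheless, for one of the windows, the others can be chosen so that all but about a $1/W$ share of the probes fall into a small common set. The proof conditions on a maximizing set, a device familiar from sunflower arguments \cite{ALWZ} and from density restoration \cite{GLMWZ}.

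\begin{lemma}\label{lem:window}
Let $W,\tau\ge1$ be integers, let $0<q\le1$, and put $r=C_0\lg(\tau W+1)/q$. Let $\Gamma$ assign at most $\tau W$ cells to each $Q\in U^W$. Then there are a window $k$, a set $H_0$ of at most $\tau W^2(1+2r^{4\tau}\ln|U|)$ cells, and sets $\Delta(u)$, $u\in U$, of at most $4\tau$ cells each, such that the following holds for every $u\in U$. With probability at least $0.999$ over a $q$-sample $Z$, some $Q$ with $Q_k=u$ satisfies
\[ \Gamma(Q)\subseteq H_0\cup\Delta(u)\cup Z. \]
\end{lemma}
\begin{proof}
For each window $k$ we keep a set $U_k$ of values not yet handled. Initially $U_k=U$ and $H_0=\emptyset$. We repeat the following step while all $U_k$ are nonempty.

Let $Q$ be uniform in $U_1\times\cdots\times U_W$. Choose a set $F$ of windows, values $v\in\prod_{j\in F}U_j$, and a set $G$ of cells which maximize
\[ r^{2|G|-4\tau|F|}\cdot\Pr[G\subseteq\Gamma(Q)\mid Q_F=v]. \]
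Call this probability $\beta$. The choice $F=G=\emptyset$ has value $1$, so the maximum is at least $1$. Hence $\beta>0$, $|G|\le\tau W$ and $4\tau|F|\le2|G|$. It follows that $|F|\le W/2$, and we can pick a window $k\notin F$. By maximality, for all $u\in U_k$ and all $E$ disjoint from $G$,
\begin{equation}\label{eq:max}
\Pr[G\cup E\subseteq\Gamma(Q)\mid Q_F=v,\ Q_k=u]\le r^{4\tau-2|E|}\beta .
\end{equation}
Let $\beta(u)$ be the left side for $E=\emptyset$. Its average over $U_k$ is $\beta$, and it never exceeds $r^{4\tau}\beta$. So at least a fraction $1/(2r^{4\tau})$ of the values $u\in U_k$ have $\beta(u)\ge\beta/2$.

Take such a $u$. Let $\mu$ be the distribution of $Q$ given $Q_F=v$, $Q_k=u$ and $G\subseteq\Gamma(Q)$. By (\ref{eq:max}), $\mu[E\subseteq\Gamma(Q)]\le2r^{4\tau-2|E|}$ for $E$ disjoint from $G$. Among these sets $E$, let $\Delta_k(u)$ maximize $r^{|E|}\mu[E\subseteq\Gamma(Q)]$. This maximum is at least $1$, so $2r^{4\tau-|\Delta_k(u)|}\ge1$. Since $r>2$, we get $|\Delta_k(u)|\le4\tau$. Now condition $\mu$ further on $\Delta_k(u)\subseteq\Gamma(Q)$. By the choice of $\Delta_k(u)$, the random set $\Gamma(Q)\setminus(G\cup\Delta_k(u))$ is then $r$-spread. By Lemma~\ref{lem:spread}, with probability at least $0.999$ some $Q$ with $Q_k=u$ has $\Gamma(Q)\subseteq G\cup\Delta_k(u)\cup Z$.

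We add $G$ to $H_0$ and delete all such $u$ from $U_k$. This ends the step.

A step multiplies $|U_k|$ by at most $1-1/(2r^{4\tau})$, so each window is picked at most $1+2r^{4\tau}\ln|U|$ times. A step adds at most $\tau W$ cells, which gives the bound on $|H_0|$. At the end some $U_k$ is empty, and we take this $k$ and $\Delta=\Delta_k$. \qed
\end{proof}

\subsection{Cells tied to an interval}

Now let $U=A^{\ell}$, where $A$ is a set of $\nu$ characters and $\ell\ge2$. Let $\Delta$ assign at most $d$ cells to each $u\in U$. For a set $J$ of positions, $u_J$ is the restriction of $u$ to $J$. For a cell $\kappa$ and a uniform $u'\in U$ put
\[ \pi_J(\kappa,u)=\Pr[\kappa\in\Delta(u')\mid u'_J=u_J]. \]
This value depends on $u$ only through $u_J$, and
\begin{equation}\label{eq:sum}
\textstyle\sum_\kappa\pi_J(\kappa,u)\le d .
\end{equation}
By an \emph{interval} we mean $J=[i,j]$ with $1\le i<j\le\ell$. Its \emph{interior} is $J^\circ=[i+1,j-1]$, which may be empty.

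\begin{definition}
A cell $\kappa$ is \emph{tied} to the interval $J$ at $u$ if $\pi_J(\kappa,u)\ge\nu^{-1/8}$ and $\pi_{J^\circ}(\kappa,u)<\nu^{-3/2}$.
\end{definition}

Thus a tied cell is fairly predictable from $u_J$, but only when both end characters are known.

\begin{lemma}\label{lem:tied}
Let $\nu\ge\ell^{16}$. For a uniform interval $J$ and an independent uniform $u\in U$, the probability that some cell of $\Delta(u)$ is tied to $J$ at $u$ is at most $8d/\ell^2$.
\end{lemma}
\begin{proof}
Consider two different intervals $J$ and $J'$. One of them, say $J$, has an endpoint $e$ outside the other. Put $J^-=J\setminus\{e\}$. The value $\pi_{J^\circ}$ is the average of $\pi_{J^-}$ over the $\nu$ characters at the other endpoint, so $\pi_{J^-}\le\nu\,\pi_{J^\circ}$. A cell $\kappa$ tied to both intervals therefore satisfies
\[ \pi_{J'}(\kappa,u)\ge\nu^{-1/8},\qquad \pi_{J^-}(\kappa,u)<\nu^{-1/2},\qquad \pi_J(\kappa,u)\ge\nu^{-1/8}. \]
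The first two conditions do not involve $u[e]$. Fix all other characters so that they hold. The average of $\pi_J$ over $u[e]$ is $\pi_{J^-}$, so by Markov's inequality the third condition has probability at most $\nu^{-3/8}$. By (\ref{eq:sum}), at most $d\nu^{1/8}$ cells satisfy the first condition. The expected number of cells tied to both $J$ and $J'$ is hence at most $d\nu^{-1/4}$.

Let $N_\kappa$ be the number of intervals to which $\kappa$ is tied at $u$. Since $N_\kappa\le1+\binom{N_\kappa}{2}$,
\[ \mathbb{E}\sum_{\kappa\in\Delta(u)}N_\kappa\ \le\ d+\ell^4d\nu^{-1/4}\ \le\ 2d . \]
Dividing by the number of intervals, $\binom{\ell}{2}\ge\ell^2/4$, proves the lemma. \qed
\end{proof}

\subsection{The hard texts}

Let $\sigma=n$, $m\le n^{1/3}$ and $n\le s\le n^2$. Consider an error-free one-round index of $s$ cells for the matching statistics of queries of length $m$. Put
\[ \lambda=\lg(s/n)+\lg\lg n,\qquad \ell=\Bigl\lfloor\min\bigl\{m,\sqrt{\lg n/\lambda}\bigr\}\Bigr\rfloor,\qquad \tau=\lfloor\gamma\ell^2\rfloor, \]
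where the constant $0<\gamma\le1/2000$ is fixed below. The matching statistics tell whether $Q$ occurs, so Lemma~\ref{lem:trivial} gives a lower bound of $\Omega(m)$. If $\tau=0$, then $\ell=O(1)$ and this is all we claim. Assume from now on that $\tau\ge1$, and put
\[ W=\lfloor m/\ell\rfloor,\qquad \nu=\bigl\lfloor\sqrt{n/(\ell+1)}\bigr\rfloor,\qquad q=\frac{\nu^2}{48sw},\qquad d=4\tau . \]
Let $r$ be as in Lemma~\ref{lem:window}. Since $\ell\le\sqrt{\lg n}$, we have $\nu=n^{1/2-o(1)}$, $q<1$ and $\lg r=O(\lambda)$, with a constant independent of $\gamma$. Also $\tau\le\gamma\lg n/\lambda$. We can therefore fix $\gamma$ so that
\begin{equation}\label{eq:small}
q^{-d}\le r^{d}\le n^{1/100}.
\end{equation}

Let $A$ be a set of $\nu$ characters and let $\#$ be a character outside $A$. For a string $C$ over $A$ with $|C|\le\ell-2$ and a set $S\subseteq A^2$, the text $T(C,S)$ is the concatenation of the words $xCy\#$ over all $(x,y)\in S$, in lexicographic order. It has length at most $\nu^2(\ell+1)\le n$, and we pad it with $\#$ to length $n$. For $x,y\in A$,
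\begin{equation}\label{eq:member}
xCy\text{ occurs in }T(C,S)\iff(x,y)\in S .
\end{equation}
A \emph{random hard text} is $T(C,S)$, where we choose a uniform interval $J\subseteq[1,\ell]$, then a uniform $C\in A^{|J|-2}$, and independently a uniform $S\subseteq A^2$.

\begin{lemma}\label{lem:hard}
A seed for which every query of length $m$ makes at most $\tau W$ probes serves a random hard text with probability less than $1/2$.
\end{lemma}
\begin{proof}
We find a small set of cells which contains all probes of many queries, and then show that it is too small to answer them.

\emph{Step 1: clean windows.} We use only queries which consist of $W$ windows from $U=A^\ell$, followed by $m-W\ell$ fixed characters. Lemma~\ref{lem:window} gives $k$, $H_0$ and $\Delta$. By (\ref{eq:small}) and $W\le n^{1/3}$, we have $|H_0|\le n^{0.7}$.

Given a set $Z_1$ of cells, call $u$ \emph{reachable} if some query with $Q_k=u$ has $\Gamma(Q)\subseteq H_0\cup\Delta(u)\cup Z_1$. A $q$-sample has expected size $qs$ and leaves an expected fraction at most $0.001$ of $U$ unreachable. By Markov's inequality, applied twice, we can fix $Z_1$ with $|Z_1|\le3qs$ for which at most a fraction $0.003$ is unreachable.

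Call $u$ \emph{clean} for $J$ if it is reachable and no cell of $\Delta(u)$ is tied to $J$ at $u$. By Lemma~\ref{lem:tied}, for uniform $J$ and $u$,
\[ \Pr[u\text{ is not clean for }J]\le0.003+32\gamma\le1/32 . \]
Call $(J,C)$ \emph{good} if at most $1/8$ of the strings $u$ with $u_{J^\circ}=C$ are not clean for $J$. By Markov's inequality, $(J,C)$ is good with probability at least $3/4$.

\emph{Step 2: a small set of cells.} Fix a good $(J,C)$. A \emph{completion} of $(x,y)\in A^2$ is a string $u\in U$ with $u_J=xCy$. Call a pair \emph{typical} if at least half of its completions are clean for $J$. At least $3/4$ of the pairs are typical, again by Markov's inequality. Let $H_1$ be the set of cells with $\pi_{J^\circ}(\kappa,u)\ge\nu^{-3/2}$ when $u_{J^\circ}=C$. By (\ref{eq:sum}), $|H_1|\le d\nu^{3/2}$. Write $D(u)=\Delta(u)\setminus H_1$.

We claim that, for a typical pair, a $q$-sample contains $D(u)$ for some clean completion $u$ with probability at least $0.9$. This is trivial if one of these sets is empty, so assume none is. A cell of $D(u)$ is outside $H_1$ and is not tied to $J$, so it has $\pi_J(\kappa,u)<\nu^{-1/8}$. Hence $D(u)$ meets $D(u')$ for less than a fraction $d\nu^{-1/8}$ of the completions $u'$. At least half of the completions are clean, so we can greedily choose at least $\nu^{1/8}/(2d)$ clean completions with pairwise disjoint sets $D(u)$. The sample contains each of these sets with probability at least $q^d$, independently. By (\ref{eq:small}) it contains none with probability at most $\exp(-q^d\nu^{1/8}/(2d))=o(1)$, which proves the claim.

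As before, we can fix a set $Z_2$ with $|Z_2|\le3qs$ which fails for at most a fraction $0.3$ of the typical pairs. Put $Z=H_0\cup H_1\cup Z_1\cup Z_2$. Call a pair $(x,y)$ \emph{resolved} if some query $Q$ has $xCy$ at the positions $J$ of window $k$ and $\Gamma(Q)\subseteq Z$. Clean strings are reachable, so at least $0.7\cdot\frac34\nu^2\ge\nu^2/2$ pairs are resolved. On the other hand,
\[ |Z|\,w\le6qsw+(n^{0.7}+d\nu^{3/2})\,w\le\nu^2/8+\nu^2/8=\nu^2/4 . \]

\emph{Step 3: counting.} The set $Z$, the resolved pairs and their queries do not depend on $S$. Suppose the seed serves $T(C,S)$. For a resolved pair, the contents of $Z$ determine the matching statistics of its query. The value at the position of $x$ is at least $|J|$ exactly when $xCy$ occurs, which by (\ref{eq:member}) means $(x,y)\in S$. So $S$ is determined by the contents of $Z$ and one bit for each unresolved pair. These are at most $3\nu^2/4$ bits, while there are $2^{\nu^2}$ sets $S$.

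For a good $(J,C)$ the seed therefore serves at most a fraction $2^{-\nu^2/4}$ of the texts $T(C,S)$. In total it serves a random hard text with probability at most $1/4+2^{-\nu^2/4}<1/2$. \qed
\end{proof}

\paragraph{Probe Complexity.}
The distribution of the hard text does not depend on the seed. If the index never made more than $\tau W$ probes, Lemma~\ref{lem:hard} would apply to every seed. Some text would then be served with probability less than $1/2$, which is impossible in an error-free index. So the index makes more than $\tau W=\Omega(m\ell)$ probes in the worst case. With the $O(m^2)$ upper bound from the beginning of this section, we have proved:

\begin{theorem}\label{thm:lower}
Let $\sigma=n$, $m\le n^{1/3}$ and $n\le s\le n^2$. Every error-free one-round index for matching statistics with $s$ cells of $\Theta(\lg n)$ bits makes
\[ \Omega\left(m\cdot\min\left\{m,\ \sqrt{\frac{\lg n}{\lg(s/n)+\lg\lg n}}\right\}\right) \]
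probes in the worst case on queries of length $m$. In particular, if $m=\omega(1)$, then $O(m)$ probes require $s=n^{1+\Omega(1)}$. In linear space, $\Theta(m^2)$ probes are necessary and sufficient for $m\le\sqrt{\lg n/\lg\lg n}$.
\end{theorem}

\section{Conclusion}

We have compared the two basic suffix tree queries when all probes are made at once and the querier holds a random seed. Sequentially, both take $O(n)$ space and $O(m)$ probes. The search keeps these bounds in one round and without error, because the forward and backward records of a string together certify its leftmost occurrence. Matching statistics do not keep them. For $\sigma=n$ and growing $m\le n^{1/3}$, an error-free one-round index must give up either linear work or near-linear space.

Several questions remain open. For long queries in linear space, our bounds for matching statistics are $\Omega(m\sqrt{\lg n/\lg\lg n})$ and $O(m^2)$, and the lower bound does not cover indexes which may err. We do not know whether the longest occurring prefix of the query, or a prescribed number $k$ of its occurrences, can be found in linear space and one round of $O(m)$, respectively $O(m+k)$, probes. It would also be interesting to know whether a constant number of probes suffices in Theorem~\ref{thm:mc} with linear space.

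\end{document}
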